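\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Va}{\mathcal{V}_{\alpha}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{A Short Proof of Nesterov-style Acceleration\\ for the Symmetric Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alimisis, Vary and Vandereycken showed that an accelerated gradient method on the Grassmann manifold finds the dominant invariant subspace of a symmetric matrix in $\tilde\bigO(1/\sqrt{\delta})$ iterations, provided that it starts within distance $\bigO(\delta^{3/4})$ of that subspace. Here $\delta$ is the spectral gap. We give a short, self-contained proof of their theorem, with the same algorithm, initial radius and contraction factor. The proof uses a potential function in which the error of the momentum iterate is measured by the chordal distance. With this choice, the effect of curvature reduces to the scalar inequality $x^2-x^4/3\le\sin^2x\le x^2$. No estimate sequences, curvature bounds or comparison theorems are needed.
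\end{abstract}

\section{Introduction}

Computing a few extreme eigenvectors of a large symmetric matrix is a basic task of numerical linear algebra and data analysis. We consider it in the following form.
\begin{tcolorbox}
Given a symmetric matrix $A\in\mathbb{R}^{n\times n}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and an index $1\le p<n$ with $\delta:=\lambda_p-\lambda_{p+1}>0$, approximate the invariant subspace $\Va$ that belongs to $\lambda_1,\dots,\lambda_p$.
\end{tcolorbox}
Let $\Gr(n,p)$ be the Grassmann manifold of $p$-dimensional subspaces of $\mathbb{R}^n$. The subspace $\Va$ is the minimizer on $\Gr(n,p)$ of the block Rayleigh quotient
\[
f(\cX)=-\Tr(X^TAX),
\]
where the columns of $X$ are an orthonormal basis of $\cX$. We keep the notation of \cite{AVV}:
\[
f^*=f(\Va),\qquad \gamma=2(\lambda_1-\lambda_n),\qquad c_Q=4/\pi^2,\qquad \mu=2c_Q\delta .
\]

Alimisis, Vary and Vandereycken \cite{AVV} minimize $f$ by a variant of Nesterov's method \cite{Nes83}, reproduced below as Algorithm~\ref{alg}. Their main result \cite[Theorem~17]{AVV} is that, up to a logarithmic factor, $\sqrt{\gamma/\delta}$ iterations suffice whenever
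\begin{equation}\label{eq:init}
\dist(\cX_0,\Va)\le\frac18\sqrt{c_Q}\left(\frac{\delta}{\gamma}\right)^{3/4}.
\end{equation}
They name the intricacy of the analysis as a drawback and leave its simplification to future work. This paper provides such a simplification.

\section{Contributions and related work}

\subsection{Contributions}

We reprove the main result of \cite{AVV} as Theorem~\ref{thm:main}, and its explicit rate \cite[Propositions~15 and~16]{AVV} as Proposition~\ref{prop:rate}. The only geometric facts that we assume are the standard descriptions of geodesics and distances on $\Gr(n,p)$. The proof is simpler than the original in three places.

\begin{itemize}
\item \emph{Curvature.} The original proof uses the sectional curvatures of $\Gr(n,p)$, Toponogov's theorem and the four-point distortion bound of Zhang and Sra \cite[Theorem~2]{ZS}. We compare distances in a tangent space with the \emph{chordal} distance. The two squared distances are sums of terms $x^2$ and $\sin^2x$ with the same weights, so they can be compared term by term (Lemma~\ref{lem:chord}). This is the main idea.
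\item \emph{Convexity.} The original proof imports the weak-strong convexity of $f$, which is derived in \cite{AV} from the CS decomposition. We obtain the inequality we need by differentiating $f$ along a geodesic that starts at the minimizer (Proposition~\ref{prop:f}).
\item \emph{Induction.} The weak estimate sequence and the interlocking inductions of \cite[Sections~4--6]{AVV} give way to one potential. A small potential makes the next iteration well defined, and that iteration makes the potential smaller (Proposition~\ref{prop:contract}).
\end{itemize}
The argument also dispenses with the restriction $\gamma_0\le\gamma$ on the initial parameter, which is used in the analysis of \cite{AVV}.

\subsection{Proofs of acceleration on manifolds}

The algorithm of \cite{AVV} combines the scheme of Zhang and Sra \cite{ZS}, the treatment of weak convexity by Bu and Mesbahi \cite{BM}, and the geodesic search of \cite{AOBL}, whose Euclidean model is \cite{NGGD}. Potential functions are a well-known alternative to estimate sequences \cite{BG,WRJ}. Ahn and Sra \cite{AS} used one to recover the result of \cite{ZS}, and our Proposition~\ref{prop:step} is that kind of calculation, adapted to the geodesic search. Their analysis and the later ones in \cite{KY,Zhou} assume geodesic convexity and rely on comparison geometry. Carrying them over to the present algorithm would remove the estimate sequence but leave the first two items above in place.

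The ingredients of Lemma~\ref{lem:chord} are classical. The relation between reflections and the rotation of one subspace onto another appears in \cite{DK,BHMS}. Expanding a Frobenius norm in two eigenbases is the device behind the Hoffman--Wielandt theorem \cite{HW}, and the upper bound in the lemma amounts to a case of Kittaneh's Lipschitz inequality for normal operators \cite{Kit}. We have not seen these tools used to analyze Riemannian acceleration.

\subsection{Other accelerated eigensolvers}

Shao and Chen \cite{SC} and Shao, Chen and Bai \cite{SCB} prove local acceleration for preconditioned methods that compute one eigenvector. They work in a region where the objective, in a suitable formulation, is convex. The power method with momentum also attains the square-root dependence on the gap \cite{Xu,AEM}. These results concern other iterations, and we know of no earlier alternative proof for the one in \cite{AVV}.

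\section{Calculations on the Grassmann manifold}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

\paragraph{Geodesics and principal angles.}
The facts in this paragraph are standard \cite{EAS,BZA}. If $Y=[y_1,\dots,y_p]$ is an orthonormal basis of $\cY$, the tangent vectors at $\cY$ are the matrices $G\in\mathbb{R}^{n\times p}$ with $Y^TG=0$. By the SVD, after multiplying $Y$ and $G$ on the right by the same orthogonal matrix, $G$ has mutually orthogonal columns $\sigma_iu_i$, where $\sigma_i\ge0$ and the $u_i$ are unit vectors orthogonal to $\cY$. The point $\Exp_{\cY}(tG)$ then has the orthonormal basis
\begin{equation}\label{eq:geo}
x_i(t)=\cos(t\sigma_i)\,y_i+\sin(t\sigma_i)\,u_i,\qquad i=1,\dots,p,
\end{equation}
for every $t\in\mathbb{R}$. The principal angles $\theta_i\in[0,\pi/2]$ between $\cX$ and $\cY$ are the arccosines of the singular values of $X^TY$, and $\dist^2(\cX,\cY)=\sum_i\theta_i^2$. There is a shortest geodesic $\Exp_{\cY}(tG)$, $0\le t\le1$, from $\cY$ to $\cX$ with $\sigma_i=\theta_i$. It is unique if $\dist(\cX,\cY)<\pi/2$, and then $G=\Log_{\cY}(\cX)$.

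\paragraph{Chordal distance.}
Let $R_{\cX}=2XX^T-I$ be the reflection in $\cX$. The chordal distance $\rho$ is given by
\[
\rho^2(\cX,\cY)=\sum_i\sin^2\theta_i=p-\|X^TY\|^2=\tfrac18\|R_{\cX}-R_{\cY}\|^2 .
\]

\begin{lemma}\label{lem:chord}
Let $G,H$ be any tangent vectors at $\cY$, and let $r=\|G\|+\|H\|$. Then
\[
\Big(1-\frac{r^2}{3}\Big)\|G-H\|^2\le\rho^2\big(\Exp_{\cY}(G),\Exp_{\cY}(H)\big)\le\|G-H\|^2 .
\]
\end{lemma}

\begin{proof}
The skew-symmetric matrix $\Omega_G=GY^T-YG^T$ generates the rotations in \eqref{eq:geo}. That is, $\Exp_{\cY}(G)=e^{\Omega_G}\cY$, and the nonzero eigenvalues of $\Omega_G$ are of the form $\pm\mathrm{i}\sigma_i$. Since $\Omega_GR_{\cY}=GY^T+YG^T=-R_{\cY}\Omega_G$, the reflection in $\Exp_{\cY}(G)$ is $e^{\Omega_G}R_{\cY}e^{-\Omega_G}=e^{2\Omega_G}R_{\cY}$. The same holds for $H$. Writing $\rho$ for the distance in the statement, we have
\[
2\|G-H\|^2=\|\Omega_G-\Omega_H\|^2,\qquad 8\rho^2=\|e^{2\Omega_G}-e^{2\Omega_H}\|^2 .
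\]
Choose orthonormal bases of $\mathbb{C}^n$ with $\Omega_G\xi_j=\mathrm{i}a_j\xi_j$ and $\Omega_H\eta_l=\mathrm{i}b_l\eta_l$. Evaluating both norms by the formula $\|M\|^2=\sum_{j,l}|\xi_j^*M\eta_l|^2$ gives
\[
2\|G-H\|^2=\sum_{j,l}(a_j-b_l)^2\,|\xi_j^*\eta_l|^2,\qquad
2\rho^2=\sum_{j,l}\sin^2(a_j-b_l)\,|\xi_j^*\eta_l|^2 .
\]
Now use $|a_j-b_l|\le r$ and $x^2-x^4/3\le\sin^2x\le x^2$, which holds for all real $x$.
\end{proof}

\paragraph{Block Rayleigh quotient.}
From now on we abbreviate
\[
F(\cX)=f(\cX)-f^*,\qquad d(\cX)=\dist(\cX,\Va).
\]
The next three inequalities are known from \cite{AV}. We prove them directly from \eqref{eq:geo}.

\begin{proposition}\label{prop:f}
Let $\cY\in\Gr(n,p)$ and $g=\grad f(\cY)$. Then
\begin{gather}
F\big(\Exp_{\cY}(-g/\gamma)\big)\le F(\cY)-\frac{\|g\|^2}{2\gamma},\label{eq:descent}\\
\frac{\mu}{2}\,d(\cY)^2\le F(\cY)\le\frac{\gamma}{2}\,d(\cY)^2,\label{eq:growth}\\
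\langle g,\Log_{\cY}(\Va)\rangle\le-F(\cY)\qquad\text{if }d(\cY)\le1.\label{eq:aim}
\end{gather}
\end{proposition}

\begin{proof}
In \eqref{eq:geo} we have $\|x_i\|=1$, $\|\dot x_i\|=\sigma_i$ and $\ddot x_i=-\sigma_i^2x_i$. Hence
\[
\frac{\mathrm{d}^2}{\mathrm{d}t^2}f(\Exp_{\cY}(tG))=2\sum_i\big(\sigma_i^2\,x_i^TAx_i-\dot x_i^TA\dot x_i\big)\le\gamma\|G\|^2,
\]
and Taylor's theorem with $G=-g/\gamma$ gives \eqref{eq:descent}.

Next apply \eqref{eq:geo} to a shortest geodesic $c$ with $c(0)=\Va$ and $c(1)=\cY$. Now $y_i\in\Va$ and $u_i\perp\Va$, so $u_i^TAy_i=0$ and
\begin{equation}\label{eq:radial}
F(c(t))=\sum_ih_i\sin^2(t\theta_i),\qquad h_i:=y_i^TAy_i-u_i^TAu_i\in[\delta,\gamma/2].
\end{equation}
Setting $t=1$ and using $2\theta_i/\pi\le\sin\theta_i\le\theta_i$ gives \eqref{eq:growth}. If $d(\cY)\le1$, then $\dot c(1)=-\Log_{\cY}(\Va)$ and $2\cos\theta_i\ge1$. Differentiating \eqref{eq:radial} at $t=1$ therefore gives
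\[
-\langle g,\Log_{\cY}(\Va)\rangle=\sum_i2h_i\theta_i\sin\theta_i\cos\theta_i\ge\sum_ih_i\sin^2\theta_i=F(\cY).\qedhere
\]
\end{proof}

\section{The algorithm and its parameters}

Algorithm~\ref{alg} is Algorithm~2 of \cite{AVV}. Ties in the geodesic search may be broken arbitrarily.

\begin{algorithm}[H]
\caption{Accelerated gradient descent on $\Gr(n,p)$, from \cite{AVV}}\label{alg}
\begin{algorithmic}[1]
\STATE Take $\cX_0=\cV_0\in\Gr(n,p)$ and set $\beta=\frac15\sqrt{\mu/\gamma}$, \ $C=\sqrt{\beta^2+(1+\beta)\mu/\gamma}$
\STATE Take any $\gamma_0\ge\frac{C-\beta}{C+\beta}\,\mu$
\FOR{$k\ge0$}
\STATE $\cY_k=$ a minimizer of $f$ on the segment $\{\Exp_{\cV_k}(t\Log_{\cV_k}(\cX_k)):0\le t\le1\}$
\STATE $\alpha_k=$ the positive solution of $4\gamma\alpha_k^2=(1-\alpha_k)\gamma_k+\alpha_k\mu$
\STATE $\bar\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu$, \quad $\gamma_{k+1}=\bar\gamma_{k+1}/(1+\beta)$
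\STATE $\cX_{k+1}=\Exp_{\cY_k}\big(-\frac1\gamma\grad f(\cY_k)\big)$
\STATE $\cV_{k+1}=\Exp_{\cY_k}\Big(\frac{(1-\alpha_k)\gamma_k}{\bar\gamma_{k+1}}\Log_{\cY_k}(\cV_k)-\frac{2\alpha_k}{\bar\gamma_{k+1}}\grad f(\cY_k)\Big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The scalar parameters do not depend on the iterates. Since $\mu=8\delta/\pi^2<\gamma$, we have
\begin{equation}\label{eq:beta}
\mu/\gamma=25\beta^2,\qquad \beta\le1/5,\qquad \sqrt{\delta/\gamma}\le6\beta .
\end{equation}

\begin{lemma}\label{lem:par}
For all $k\ge0$, we have $\gamma_k\ge\frac23\mu$ and $2\beta\le\alpha_k<1$.
\end{lemma}

\begin{proof}
From $C\ge5\beta$ we get $\gamma_0\ge\frac23\mu$. Suppose that $\gamma_k\ge\frac23\mu$. The quadratic $4\gamma x^2-(1-x)\gamma_k-x\mu$ is negative at $0$ and positive at $1$, so it has exactly one positive root $\alpha_k$, and $\alpha_k<1$. Hence
\[
4\gamma\alpha_k^2=(1+\beta)\gamma_{k+1}\ge\tfrac23\mu\,(1+\alpha_k/2).
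\]
This gives first $\alpha_k^2\ge\mu/(6\gamma)\ge4\beta^2$, and then $\gamma_{k+1}\ge\frac23\mu$.
\end{proof}

\section{A chordal potential}

We measure progress by
\[
E_0=F(\cX_0)+\frac{\gamma_0}{2}\,d(\cX_0)^2,\qquad
E_k=F(\cX_k)+\frac{\bar\gamma_k}{2}\,\rho^2(\cV_k,\Va)\quad(k\ge1).
\]
No logarithm occurs here, so $E_k$ makes sense as soon as $\cX_k$ and $\cV_k$ have been computed. We first estimate $E_{k+1}$ by a Euclidean calculation in the tangent space at $\cY_k$.

\begin{proposition}\label{prop:step}
Suppose that $\dist(\cX_k,\cV_k)<\pi/2$ and $F(\cX_k)\le\mu/2$. Then iteration $k$ and the vectors $v=\Log_{\cY_k}(\cV_k)$ and $z=\Log_{\cY_k}(\Va)$ are well defined, $F(\cX_{k+1})\le F(\cY_k)\le F(\cX_k)$, and
\begin{equation}\label{eq:step}
E_{k+1}\le(1-\alpha_k)\Big(F(\cX_k)+\frac{\gamma_k}{2}\|v-z\|^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
The searched segment is shorter than $\pi/2$, so both logarithms in the algorithm exist. The search gives $F(\cY_k)\le F(\cX_k)$. Thus $d(\cY_k)\le1$ by \eqref{eq:growth}, and $z$ exists. Also $F(\cX_{k+1})\le F(\cY_k)$ by \eqref{eq:descent}.

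Let $g=\grad f(\cY_k)$. The curve $\Exp_{\cY_k}(tv)$, $0\le t\le1$, lies in the searched segment, so $f$ is smallest on it at $t=0$. Hence $\langle g,v\rangle\ge0$. Put $w=(1-\alpha_k)\gamma_k/\bar\gamma_{k+1}\in(0,1)$, so that $1-w=\alpha_k\mu/\bar\gamma_{k+1}$. Then
\begin{align*}
\frac{\bar\gamma_{k+1}}{2}\rho^2(\cV_{k+1},\Va)
&\le\frac{\bar\gamma_{k+1}}{2}\Big\|wv-z-\frac{2\alpha_k}{\bar\gamma_{k+1}}g\Big\|^2\\
&=\frac{\bar\gamma_{k+1}}{2}\|w(v-z)-(1-w)z\|^2+2\alpha_k\langle g,z-wv\rangle+\frac{\|g\|^2}{2\gamma}\\
&\le\frac{(1-\alpha_k)\gamma_k}{2}\|v-z\|^2+\alpha_k\Big(\frac\mu2\|z\|^2+2\langle g,z\rangle\Big)+\frac{\|g\|^2}{2\gamma}\\
&\le\frac{(1-\alpha_k)\gamma_k}{2}\|v-z\|^2-\alpha_kF(\cY_k)+F(\cY_k)-F(\cX_{k+1}).
\end{align*}
The first line is the upper bound of Lemma~\ref{lem:chord}. The second uses $\bar\gamma_{k+1}=4\gamma\alpha_k^2$. The third uses the convexity of $\|\cdot\|^2$ and $\langle g,v\rangle\ge0$. The fourth uses \eqref{eq:growth}, \eqref{eq:aim} and \eqref{eq:descent}, in that order. Adding $F(\cX_{k+1})$ and using $F(\cY_k)\le F(\cX_k)$ gives \eqref{eq:step}.
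\end{proof}

It remains to return from $\|v-z\|$ to the chordal distance. When $E_k$ is small, this costs at most the factor $1+\beta=\bar\gamma_k/\gamma_k$.

\begin{proposition}\label{prop:contract}
If $k\ge1$ and $E_k\le\beta\mu/10$, then the hypotheses of Proposition~\ref{prop:step} hold and
\[
E_{k+1}\le(1-\alpha_k)E_k .
\]
\end{proposition}

\begin{proof}
Let $s=E_k/\mu\le\beta/10\le1/50$. By \eqref{eq:growth} and Lemma~\ref{lem:par},
\[
d(\cX_k)^2\le2s,\qquad \rho^2(\cV_k,\Va)\le3s\le1/4 .
\]
Each principal angle between $\cV_k$ and $\Va$ therefore satisfies $\theta^2\le\tan^2\theta\le\frac43\sin^2\theta$, and so $d(\cV_k)^2\le4s$. Thus $\dist(\cX_k,\cV_k)\le(2+\sqrt2)\sqrt s<\pi/2$. As $F(\cX_k)\le\mu s\le\mu/2$, Proposition~\ref{prop:step} applies.

We have $\|v\|\le\dist(\cX_k,\cV_k)$ and $\|z\|^2\le2F(\cY_k)/\mu\le2s$. Hence $(\|v\|+\|z\|)^2\le(2+2\sqrt2)^2s\le24s$, and the lower bound of Lemma~\ref{lem:chord} gives
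\[
\rho^2(\cV_k,\Va)\ge(1-8s)\|v-z\|^2\ge\Big(1-\frac45\beta\Big)\|v-z\|^2\ge\frac{\|v-z\|^2}{1+\beta},
\]
where the last step uses $\beta\le1/4$. So $\gamma_k\|v-z\|^2\le\bar\gamma_k\,\rho^2(\cV_k,\Va)$, and \eqref{eq:step} proves the claim.
\end{proof}

\section{Convergence}

Let $\tau_k=\prod_{i=0}^{k-1}(1-\alpha_i)$, with $\tau_0=1$. Iterating Proposition~\ref{prop:contract} gives the rate of \cite{AVV}.

\begin{proposition}\label{prop:rate}
If $\cX_0$ satisfies \eqref{eq:init}, then all iterations of Algorithm~\ref{alg} are well defined, $f(\cX_k)$ is nonincreasing, and
\[
f(\cX_k)-f^*\le\tau_kE_0\le\Big(1-\frac25\sqrt{\frac\mu\gamma}\Big)^k\Big(f(\cX_0)-f^*+\frac{\gamma_0}{2}\dist^2(\cX_0,\Va)\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:init} and \eqref{eq:beta},
\[
2\gamma\,d(\cX_0)^2\le\frac{\mu}{64}\sqrt{\frac\delta\gamma}\le\frac{\beta\mu}{10}.
\]
In particular $F(\cX_0)\le\mu/2$ by \eqref{eq:growth}, so Proposition~\ref{prop:step} applies at $k=0$, with $v=0$ and $\|z\|=d(\cX_0)$. Since $(1-\alpha_0)\gamma_0\le4\gamma\alpha_0^2$, it yields
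\[
E_1\le(1-\alpha_0)E_0\le(1-\alpha_0+4\alpha_0^2)\,\frac\gamma2\,d(\cX_0)^2\le2\gamma\,d(\cX_0)^2\le\frac{\beta\mu}{10}.
\]
By induction, Proposition~\ref{prop:contract} now applies for every $k\ge1$. Hence $F(\cX_k)\le E_k\le\tau_kE_0$, and $\tau_k\le(1-2\beta)^k$ by Lemma~\ref{lem:par}.
\end{proof}

Together with \eqref{eq:growth}, this already gives the iteration count with $E_0$ inside the logarithm. To replace $E_0$ by $f(\cX_0)-f^*$ uniformly in $\gamma_0$, we use Nesterov's estimate of $\tau_k$ \cite[Lemma~2.2.4]{Nes04}, whose short proof we include.

\begin{theorem}\label{thm:main}
Let $\cX_0\ne\Va$ satisfy $\dist(\cX_0,\Va)\le\frac18\sqrt{c_Q}\,(\delta/\gamma)^{3/4}$, and let $\epsilon>0$. The iterates of Algorithm~\ref{alg} satisfy $\dist(\cX_T,\Va)\le\epsilon$ as soon as
\begin{equation}\label{eq:T}
T\ge3\sqrt{\frac\gamma\delta}\,\log\frac{100\,(f(\cX_0)-f^*)}{\epsilon^2\delta}.
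\end{equation}
In particular, as $\epsilon\to0$, the number of iterations needed is
\[
\bigO\left(\sqrt{\frac\gamma\delta}\,\log\frac{f(\cX_0)-f^*}{\epsilon\,\delta}\right),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $m=\lceil1/\beta\rceil$. Repeated use of $(1+\beta)\gamma_{i+1}=\bar\gamma_{i+1}\ge(1-\alpha_i)\gamma_i$ shows that, for $k<m$,
\[
4\gamma\alpha_k^2=\bar\gamma_{k+1}\ge\frac{\tau_{k+1}\gamma_0}{(1+\beta)^k}\ge\frac{\tau_{k+1}\gamma_0}{e},
\qquad\text{so}\qquad
\frac1{\sqrt{\tau_{k+1}}}-\frac1{\sqrt{\tau_k}}\ge\frac{\alpha_k}{2\sqrt{\tau_{k+1}}}\ge\sqrt{\frac{\gamma_0}{16e\gamma}} .
\]
Summing over $k<m$ gives $\tau_m\gamma_0\le16e\gamma\beta^2\le2\mu$, and hence $\tau_mE_0\le3F(\cX_0)$ by \eqref{eq:growth}. Therefore
\[
F(\cX_T)\le3F(\cX_0)\,e^{-2\beta(T-m)}\qquad\text{for all }T\ge0 .
\]
For $T\ge m$ this follows from Proposition~\ref{prop:rate} and $\alpha_k\ge2\beta$, and for $T<m$ from monotonicity. Put $D=F(\cX_0)/\delta$. Since $e^{2\beta m}\le e^{12/5}<12$ and $c_Q>0.4$, the bounds \eqref{eq:growth} and \eqref{eq:beta} give
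\[
d(\cX_T)^2\le\frac{F(\cX_T)}{c_Q\delta}\le100\,D\exp\Big(-\frac T3\sqrt{\frac\delta\gamma}\Big),
\]
which is at most $\epsilon^2$ under \eqref{eq:T}. Finally, $\log(100D/\epsilon^2)\le3\log(D/\epsilon)$ once $\epsilon\le D^2/100$.
\end{proof}

\paragraph{Remark.}
The $\bigO$-bound is the form stated in \cite{AVV}, where it is likewise deduced from a bound containing $\epsilon^2$. It has to be read for small $\epsilon$. For example, rotating the $p$th eigenvector towards the $(p+1)$th by a small angle $\theta$ gives a starting point with $D=\sin^2\theta<d(\cX_0)$, and the logarithm vanishes at $\epsilon=D$. The bound \eqref{eq:T} holds for every $\epsilon>0$.

\section{Conclusion}

The accelerated rate of \cite{AVV} follows from the usual Euclidean potential calculation and two explicit sums of squared sines, one for the chordal distance and one for the objective. The guarantee remains local, and the algorithm still needs $\delta$ and $\gamma$. The proof shows where the exponent $3/4$ comes from. Squared distances to $\Va$ are bounded by a multiple of $(\gamma/\delta)\,d(\cX_0)^2$, the relative loss in Lemma~\ref{lem:chord} is of that order, and the algorithm allows a loss of order $\sqrt{\delta/\gamma}$ per iteration. We do not know whether this exponent is necessary.

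\end{document}
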